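# Identical Policies Can Lose √(log N / N) per Step in Long-Horizon Mean-Field Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable learning in zero-sum mean-field team games gives all $N$ agents of a team the same Markov policy. The cost of this restriction is usually quoted as $O(1/\sqrt N)$. We show that this rate fails over long horizons, even against an opponent that remembers everything it has seen. In a deterministic pursuit game on $d$ states, with $d$ and $N/d$ above absolute constants, every identical Markov policy loses $\Omega(\sqrt{d\log(N/d)/N})$ per step once the horizon exceeds a constant multiple of $N/(d\log(N/d))$. The better team is also Markov and has no shared randomness. Its agents use the public empirical distribution to agree on secrets.

We also find the worst-case long-horizon rate when both teams have perfect recall. If transitions have a uniform noise component of weight $\eta$ and the mean-field values are $O(1)$-Lipschitz, the loss per step is $O(\sqrt{d\Lambda/N})$, where $\Lambda=\log(3+1/(\eta+d/N))$. The pursuit game attains this order for every $d\ge2$ when $\eta+d/N$ is small.

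## 1 Introduction

In a zero-sum mean-field team game (ZS-MFTG), two large teams compete, and each agent sees its own state and the state distributions of both teams. The MF-MAPPO algorithm of Jeloka, Guan and Tsiotras [1] learns such games with one shared actor per team. Its justification, which builds on Guan, Afshari and Tsiotras [2], is that identical policies are $O(1/\sqrt N)$-optimal among all team policies. Appendix G of [1] makes the error explicit as

$$\sum_{t=0}^T L_t\Big(\frac{|\mathcal X|}{2\sqrt{N_1}}+\frac{|\mathcal Y|}{2\sqrt{N_2}}\Big),\tag{1}$$

where $L_t$ is the Lipschitz constant of the value function at time $t$. For bounded $L_t$, this predicts a loss of order $1/\sqrt N$ per step at every horizon.

That prediction accounts for sampling noise. However, an empirical distribution is also an **anonymous public channel**: it shows how many agents occupy a state, but not which ones. Agents with different roles can use it to create **correlation hidden from the opponent**. We determine the order of the resulting advantage over long horizons.

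> **Contributions.**
> (i) We construct finite-state Markov agents that beat every identical Markov policy by $\Omega(\sqrt{d\log(N/d)/N})$ per step in a long deterministic game (Theorem 1). The mean-field values of this game are 1-Lipschitz, so no constant multiple of (1), evaluated with their Lipschitz constants, is a valid bound.
> (ii) For agents with recall, we extend the construction to small transition noise (Theorem 2).
> (iii) For teams with recall, we prove an upper bound that matches both constructions in $N$, $d$ and $\eta$ simultaneously (Theorem 3). In particular, any fixed positive noise level removes the factor $\sqrt{\log N}$.

**Related Work.** The closest results are [1, 2], whose reachable-set dynamic program and one-step approximation argument we use. Sanjari, Saldi and Yüksel [3] study symmetry and common randomness in mean-field limits of games between teams. Treating secret correlation as a resource that is accumulated and then spent goes back to Gossner and Tomala [4], who study repeated games with a fixed team. Bavly and Neyman [5] study concealed correlation under bounded memory. Sugaya and Wolitzky [6] limit cooperation in large repeated games through per-capita channel capacity, and our upper bound uses an information budget of the same kind.

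Our construction borrows three tools:

- anonymous key exchange, from Alpern and Schneider [7] (see also [8]);
- coin weighing, in its random [9], explicit [10] and Fourier [11] forms, with noisy reconstruction in the style of [12];
- hiding a few messages among many uniform ones, as in the privacy blanket of [13].

The new part is a protocol that converts the capacity of the mean-field signal into reward at the optimal order, even when each agent's entire memory is counted in that signal.

## 2 Problem Formulation and Mean-Field Approximation

The Blue team has $N_1$ agents with finite state and action sets $\mathcal X,\mathcal U$. The Red team has $N_2$ agents with finite sets $\mathcal Y,\mathcal V$. Their empirical distributions (EDs) are $\mu_t,\nu_t$, and the initial states are fixed. Write $d=|\mathcal X|$. Logarithms are natural, and $c,C>0$ denote absolute constants that may change between occurrences.

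**Dynamics and Rewards.** Given the current states and actions, agents move independently according to kernels $f_t$ (Blue) and $g_t$ (Red). Each kernel depends on the agent's state, its action and $(\mu_t,\nu_t)$. Blue maximizes and Red minimizes

$$J(\phi,\psi)=\mathbb E\sum_{t=0}^T r_t(\mu_t,\nu_t).$$

The game is *$\eta$-noisy* if every Blue transition probability is at least $\eta/d$. Every game is $0$-noisy. Put

$$\Lambda=\log\Big(3+\frac1{\eta+d/N_1}\Big).$$

**Information Structure.** Agents randomize privately and independently. Under a *Markov* team policy, as in [1, 2], an agent uses its index, the time, its current state and $(\mu_t,\nu_t)$. An *identical* policy is a Markov policy that does not use the index. Under a policy *with recall*, an agent may also use its own past states, actions and coins, and the public history $h_t=(\mu_s,\nu_s)_{s\le t}$.

**Optimization Objective.** Give each team a policy class, either Markov or with recall. The suboptimality of an identical Blue policy $\phi$ is

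$$\mathrm{Gap}(\phi)=\sup_{\phi'}\inf_\psi J(\phi',\psi)-\inf_\psi J(\phi,\psi).$$

When both classes are Markov, this is the quantity studied in Theorem 1 of [1].

**Mean-Field Approximation.** Let $\mathcal R^B_t(\mu,\nu)$ be the set of distributions $\sum_{x,u}\mu(x)\pi(u|x)f_t(\cdot|x,u,\mu,\nu)$ as $\pi$ ranges over local policies. Define $\mathcal R^R_t$ likewise for Red. The mean-field lower values [2] are $V_T=r_T$ and

$$V_t(\mu,\nu)=r_t(\mu,\nu)+\max_{\mu'\in\mathcal R^B_t(\mu,\nu)}\ \min_{\nu'\in\mathcal R^R_t(\mu,\nu)}V_{t+1}(\mu',\nu').\tag{2}$$

Let $\phi^*$ be the identical policy that plays a maximizing $\pi$ in (2).

**Pursuit Scenario.** Take $N_1=N_2=N$, let all state and action sets be $[d]$, and start every agent in state 1. A Red agent moves to the state it names. A Blue agent does so with probability $1-\eta$ and otherwise moves to a uniform state. The reward is $r_t=\mathrm d_{\rm TV}(\mu_t,\nu_t)$. In (2), Red can copy Blue's choice, so $V_t=\mathrm d_{\rm TV}$ for all $t$.

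**Proposition 1.** *In the pursuit game, every identical Blue policy has an identical Red reply with $J\le T\sqrt{d/N}$.*

## 3 Secret Correlation from Empirical Distributions

To do better, Blue must make its ED hard to predict. Independent groups of about $K$ correlated agents produce fluctuations of order $\sqrt{K/N}$. For fixed $d$, we will make one round of correlation last about $N/K$ steps. Creating it requires publishing $O(N)$ bits, and the ED can carry about $\Lambda$ bits per step. This suggests taking $K\asymp\Lambda$.

Play is divided into epochs that use fresh randomness. Each epoch has a *setup* followed by a *release*. Blue ignores Red throughout.

**Squads and Groups.** Split Blue into $p\asymp d$ squads of $M=\lfloor N/p\rfloor$ or $M+1$ agents. Give the squads disjoint pools of states, and label each state in a pool with a *display* bit. A squad's *count* is the number of its agents choosing a state with display 1.

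Let $K=2^\ell$, and let $n$ be the largest power of two with $8Kn\le M$. Each squad has $n$ *dither agents* and $n$ groups of *workers*. A group consists of clusters of sizes $3\cdot2^j$ for $0\le j<\ell$, so it has fewer than $3K$ workers.

On a cluster of size $m$, fix a multigraph in which every cut with at least $m/3$ vertices on each side has at least $2m$ edges. The degree can be bounded independently of $m$. Indeed, there are constants $D,h>0$ such that for every $m\ge2$, some $m$-vertex graph of degree at most $D$ has at least $h|S|$ edges leaving each set $S$ with $|S|\le m/2$ [14]. Repeat each of its edges $\lceil6/h\rceil$ times. Then color the edges with a constant number $\Delta\ge2$ of colors so that each color class is a matching.

**Anonymous Key Exchange.** Worker $i$ draws a fair bit $b_i$, and a fair bit $a_{i,e}$ for each incident edge $e$. The setup publishes two digits in $\{0,1,2\}$ for each edge $e=\{i,i'\}$. The first is

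$$z_e=a_{i,e}+a_{i',e}.$$

Call $e$ *open* if $z_e=1$. The second digit is

$$z'_e=(b_i\oplus a_{i,e})+(b_{i'}\oplus a_{i',e})$$

if $e$ is open, and $z'_e=0$ otherwise. The list $\Pi$ of all digits is the *record*.

On an open edge, $z'_e\equiv b_i+b_{i'}+1\pmod 2$. A worker can therefore compute every bit $b_{i'}$ in its open component from $b_i$ and the record.

Call cluster $j$ *good* if it has an open component with at least $2^j$ vertices. In that case, a fixed rule selects $2^j$ *active* workers from one such component. The bit $b_i$ of the first active worker is the cluster's *secret*. Let $G_\alpha$ be the number of active workers in group $\alpha$ whose secret is 1. The secrets are thus binary digits of $G_\alpha$.

**Proposition 2.** *Given $\Pi$, the secrets are independent fair bits. Each group has at least $\ell-1$ good clusters in expectation. Hence $H(G\mid\Pi)\ge n\log(K/2)$.*

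**Hadamard Release.** Let $Q$ be an $n\times n$ matrix with entries $\pm1$ and $Q^{\sf T}Q=nI$. At release step $s\in[n]$, each active worker of group $\alpha$ displays its secret if $Q_{s\alpha}=1$, and the complement otherwise. Dither agents display fresh fair bits, and everyone else displays 0. Up to an offset determined by the record, the count is

$$Z_s=(QG)_s+\xi_s,\qquad \xi_s\sim\mathrm{Bin}(n,1/2)\text{ i.i.d.}$$

**Proposition 3.** *Suppose that $H(G\mid W)\ge n\log(K/4)$ and that $\xi$ is independent of $(G,W)$. If each $\hat Z_s$ is computed from $W,Z_1,\dots,Z_{s-1}$ and independent randomness, then*

$$\frac1n\sum_{s=1}^n\mathbb E|Z_s-\hat Z_s|\ge\frac{K\sqrt n}{120}-\frac12 .$$

Let $A_k$ be the set of display-1 states in pool $k$. Then $\mathrm d_{\rm TV}(\mu,\nu)\ge\frac12\sum_k|\mu(A_k)-\nu(A_k)|$, and $N\nu_t(A_k)$ is a prediction of $N\mu_t(A_k)$ made from earlier EDs. Since $K\sqrt n\ge\sqrt{KM}/4$, prediction errors of order $K\sqrt n$ in every squad give an average release reward of at least $c\sqrt{K/M}$.

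Rewards are nonnegative, and complete epochs fill at least half the horizon as soon as one epoch fits. If the setup takes $O(n)$ steps, such errors therefore give

$$J\ge cT\sqrt{K/M}\qquad\text{for all }T\ge CM/K.\tag{3}$$

### 3.1 Theoretical Guarantees for Markov Teams

Markov agents face two obstacles in running this protocol. They cannot remember the public history, and whatever they store privately is counted in the ED. Appendix B overcomes both with a constant number of states per squad.

**Theorem 1.** *There are absolute constants $d_0,c,C$ with the following property. Consider the pursuit game with $\eta=0$, $d\ge d_0$, $N\ge Cd$ and $T\ge CN/(d\log(N/d))$. Some Markov Blue team policy earns*

$$J\ge 2cT\sqrt{\frac{d\log(N/d)}N}$$

*against every Red policy with recall. For every choice of the two policy classes, every identical policy has $\mathrm{Gap}(\phi)\ge cT\sqrt{d\log(N/d)/N}$.*

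The theorem covers every shared actor, so better training cannot remove this loss.

## 4 Sharp Rates for Noisy MFTGs

Transition noise blurs the low-order digits of the ED. Agents with recall can still use the digits that remain.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Consider the pursuit game with $d\ge2$, $\eta+d/N\le1/C$ and $T\ge CN/(d\Lambda)$. Some Blue policy with recall earns $J\ge2cT\sqrt{d\Lambda/N}$ against every Red policy with recall. If Blue's class allows recall, every identical policy has $\mathrm{Gap}(\phi)\ge cT\sqrt{d\Lambda/N}$.*

Against an opponent with recall, no protocol improves on this order.

**Theorem 3.** *Consider any $\eta$-noisy ZS-MFTG in which $V_1,\dots,V_T$ are $L$-Lipschitz for the metric $\mathrm d_{\rm TV}(\mu,\mu')+\mathrm d_{\rm TV}(\nu,\nu')$. If Red's class allows recall, then for either Blue class,*

$$\mathrm{Gap}(\phi^*)\le CLT\Big(\sqrt{d\Lambda/N_1}+\sqrt{|\mathcal Y|/N_2}\Big).$$

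In a general game, $L$ may depend on $T$. In the pursuit game $L=1$, so Theorems 1 and 2 are tight up to absolute constants when Red has recall.

**Remark 1.** The assumption on Red cannot be dropped from Theorem 3. Take the noiseless pursuit game on $\{0,1\}$ with $N$ even. Pay only at time 3, and force Red into state 0 at time 2. One Blue agent reveals a fair bit $b$ through $\mu_1$. At time 2, half of Blue occupies $b$ and half occupies $1-b$. At time 3, all of Blue occupies $b$. A Markov Red team has no information about $b$ at time 2, so Blue earns $1/2$, while identical policies guarantee at most $\sqrt{2/N}$. Thus the fixed-horizon bounds in [1, 2] also require some memory for Red. The loss in Theorem 1 persists however much Red remembers.

## 5 Conclusion

Over long horizons, the cost of a shared actor depends on how much information the ED can carry. With exact transitions, finite-state Markov agents gain a factor $\sqrt{\log(N/d)}$ over the sampling rate, and against an opponent with recall this factor is optimal. Our constructions need horizons of order $N/(d\Lambda)$ and policies that react to small changes in the ED. The optimal rate at shorter growing horizons, and for Markov agents under noise, is not determined here.

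## A Proofs of Propositions 1–3

We use three elementary facts.

- **(F1)** The ED of $N$ independent variables in $[d]$ has expected total variation distance at most $\frac12\sqrt{d/N}$ from its mean. This follows from Cauchy–Schwarz, because its coordinate variances sum to at most $1/N$.
- **(F2)** The largest atom of $\mathrm{Bin}(m,1/2)$ is at most $(m+1)^{-1/2}$.
- **(F3)** If $R\sim\mathrm{Bin}(m,\theta)$, then $m\theta\,\mathbb E[1/(1+R)]\le1$.

**Lemma 1.** *If $Z$ takes finitely many integer values and $\hat Z$ is a function of $W$, then $H(Z\mid W)\le1+\log(1+2\mathbb E|Z-\hat Z|)$.*

*Proof.* Let $a=\mathbb E|Z-\hat Z|$. The case $a=0$ is trivial. Otherwise, bound the entropy by the cross-entropy against the law on $\mathbb Z$ proportional to $\exp(-|z-\hat Z|/a)$. Its normalizing sum is at most the maximum plus the integral of this unimodal function, which is $1+2a$. ∎

**Proof of Proposition 1.** Under an identical policy, the conditional mean of $\mu_{t+1}$ given the joint state depends only on $(t,\mu_t,\nu_t)$. Let each Red agent sample its next state from that mean, and apply (F1) to both teams. The reward at time 0 is zero. ∎

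**Proof of Proposition 2.** Fix the record and an open component. Flip every $b_i$ in the component and both bits $a_{i,e}$ on each of its open edges. This bijection preserves all digits. It flips the secret of that component and no other secret, which proves the first claim.

Edges are open independently with probability $1/2$. If a cluster of size $m$ is not good, all its open components have fewer than $m/3$ vertices. Some union of them then has between $m/3$ and $2m/3$ vertices, and none of the at least $2m$ edges leaving it is open. A union bound over vertex sets gives probability at most $2^m2^{-2m}$. Since $\sum_j2^{-3\cdot2^j}<1$, the second claim follows. The third follows because $(G,\Pi)$ determines the secrets. ∎

**Proof of Proposition 3.** By conditioning, we may take the predictors to be deterministic. The estimator $Q^{\sf T}(Z-\frac n2\mathbf 1)/n$ recovers each $G_\alpha$ with mean squared error $1/4$. Lemma 1 gives $H(G\mid Z,W)\le n(1+\log2)$. By (F2), $H(\xi)\ge\frac n2\log n$. Hence

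$$H(Z\mid W)=H(G\mid W)+H(\xi)-H(G\mid Z,W)\ge n\log\frac{K\sqrt n}{8\mathrm e}.$$

Let $\bar\varepsilon$ be the average prediction error. The chain rule, Lemma 1 and concavity give $H(Z\mid W)\le n[1+\log(1+2\bar\varepsilon)]$. Compare the two bounds and use $16\mathrm e^2<120$. ∎

## B Proof of Theorem 1

*Sketch of Proof.* Some agents act as a public memory, which allows the squad to publish $\Theta(\log M)$ digits per step. Others randomize their memories to hide those of the workers.

*Proof.* Put $d_0=2^{\Delta+2}$ and $p=\lfloor d/d_0\rfloor$. A state in a pool consists of a display bit and a *register* of $\Delta+1$ bits. Set

$$\rho=\lfloor\tfrac18\log_2M\rfloor,\qquad q=2^\rho,$$

and let $K$ be the largest power of two with $3^{3\Delta K}\le q$. Then $K\asymp\log M$ and $6K\le\rho$. Asymptotic notation refers to $M\to\infty$, and $N\ge Cd$ makes $M$ as large as needed.

Workers and dither agents take up at most $M/2$ places in a squad. From the rest, choose $q^4\le\sqrt M$ *clerks* and $2\lfloor M/8\rfloor$ *jammers*. During the setup, half the jammers display 0 and half display 1, and each draws a fresh uniform register at every step. All other agents begin the epoch with a zero register. Unless instructed otherwise, they keep their registers and display 0.

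The schedule below is fixed in advance, so it can be written into the dependence of the policy on index and time.

**Step 1: Public memory.** Every agent can read its squad's current count from the ED. Any bit computed from this count can therefore be *stored* in one step, by having $q^2$ designated clerks copy it into their registers.

Any predetermined integer combination of stored bits, with coefficients at most $q^2$ in absolute value, can be *announced* in one step. For a bit with coefficient $\lambda$, let $|\lambda|$ of its clerks display the bit if $\lambda>0$, and its complement if $\lambda<0$. The count then equals the combination plus a known constant.

**Step 2: Weighing.** Divide the groups into blocks of $q/2$. Fix a block and a color, and suppose both endpoints of each edge of that color hold a bit. We show how to store the sum of the two bits for every such edge in $O(q)$ steps, using a Fourier weighing design of the type in [10, 11].

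Label the block's groups by distinct sets $\alpha\subseteq[\rho]$ with $|\alpha|\ge\rho/2$. Write the sums in group $\alpha$ as $z_{\alpha,j}$ for $0\le j<3K/2$, padding with zeros. Let $I_{\alpha,j}$ consist of the $2j$ smallest elements of $\alpha$, which exist because $3K\le\rho/2$. For $s\subseteq[\rho]$, put $\chi_\alpha(s)=(-1)^{|\alpha\cap s|}$ and

$$F_{\alpha,j}(s)=\chi_\alpha(s)\,\mathbf 1\{s\cap I_{\alpha,j}=\emptyset\}=4^{-j}\sum_{I\subseteq I_{\alpha,j}}\chi_{\alpha\setminus I}(s).$$

For each $s$ in turn, both endpoints of edge $(\alpha,j)$ display their bit, its complement, or 0, according as $F_{\alpha,j}(s)$ is $1$, $-1$, or $0$. The number of workers displaying 1 is at most $q^2$, and we store it in binary. Up to a known constant, it equals

$$Y_s=\sum_{\alpha,j}F_{\alpha,j}(s)z_{\alpha,j}.$$

Orthogonality of the characters gives

$$\sum_s\chi_\alpha(s)Y_s-\sum_{\alpha'\supsetneq\alpha}\ \sum_{j:\ \alpha'\setminus I_{\alpha',j}\subseteq\alpha}q4^{-j}z_{\alpha',j}=q\sum_j4^{-j}z_{\alpha,j}.\tag{4}$$

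Process the groups in decreasing order of $|\alpha|$. The left side of (4) is then a known constant plus an integer combination of stored bits, with coefficients at most $q^2$ in absolute value. Announce it. Its base-4 expansion determines every $z_{\alpha,j}$, and we store these digits. This takes $O(q)$ steps and $O(q\rho)$ stored bits.

**Step 3: The setup.** Treat the blocks one after another, as follows.

1. The block's workers draw their bits into their registers.
2. The squad weighs each color, obtaining the digits $z_e$.
3. It announces each group's digits as one base-3 number. That group's workers replace $a_{i,e}$ by $b_i\oplus a_{i,e}$ on open edges, and by 0 on the others.
4. It weighs each color again, obtaining the digits $z'_e$.
5. It announces each group's complete record as one base-3 number. Active workers overwrite their registers with an activity flag and their secret. The group's other workers clear their registers.

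A group's record has at most $3\Delta K$ digits, so the announced numbers are below $q$. A block needs $O(q\rho)\le q^2$ stored bits. Thus $q^4$ clerks suffice, and they are reused for the next block. Each block takes $O(q)$ steps, so the setup takes $O(n)$ steps.

**Step 4: The registers leak little information.** Let $\omega$ collect the bits drawn by the workers. Let $\Gamma$ list the sums of $G_\alpha$ over the blocks. Then

$$H(\Gamma)\le(2n/q)\log(M+1)=o(n).$$

Let $D_t$ be the pool's histogram at setup time $t$. The states of the non-jammers are functions of $\omega$, because the count does not depend on the jammers' registers. The histograms $D_t$ are therefore conditionally independent given $\omega$.

Form $D_t^0$ from $D_t$ by setting the registers of the current block's workers to zero and keeping their displays. The non-jammers' contribution to $D_t^0$ is a function of $(\Pi,\Gamma)$:

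- the clerks' states and the number of workers displaying 1 are determined by $\Pi$;
- the histograms of finished blocks are determined by $(\Pi,\Gamma)$;
- the remaining agents have zero registers and displays.

So the law of $D^0_t$ given $\omega$ depends only on $(\Pi,\Gamma)$.

Passing from $D_t$ to $D^0_t$ changes at most $q^2$ registers. Each change moves one unit between two states with the same display. Condition on the total number $R$ of jammers in these two states and on the numbers of jammers in all other states. The change is then a unit shift of $\mathrm{Bin}(R,1/2)$, whose total variation distance equals its largest atom. Since $R\sim\mathrm{Bin}(\lfloor M/8\rfloor,4/d_0)$, (F2) and (F3) bound the expectation of this atom by $O(M^{-1/2})$. By the triangle inequality, the laws of $D_t$ and $D_t^0$ given $\omega$ are within

$$\delta=O(q^2/\sqrt M)=O(M^{-1/4}).$$

By averaging, the same holds given $(\Pi,\Gamma)$.

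Two laws on $a$ points within distance $\delta\le1/2$ have entropies within $\delta\log a+h_2(\delta)$, where $h_2$ is the binary entropy. This is Fano's inequality applied to a maximal coupling. Here $a\le(M+2)^{d_0}$, and $H(D_t^0\mid\omega)=H(D_t^0\mid\Pi,\Gamma)$. Hence

$$I(\omega;D_t\mid\Pi,\Gamma)\le2\big(\delta\log a+h_2(\delta)\big)=o(1)$$

uniformly in $t$. Let $W$ consist of $\Pi$, $\Gamma$ and all the setup histograms. Conditional independence and Proposition 2 give

$$H(G\mid W)\ge H(G\mid\Pi)-H(\Gamma)-\sum_tI(\omega;D_t\mid\Pi,\Gamma)\ge n\log(K/2)-o(n).$$

For large $M$, this is at least $n\log(K/4)$.

**Step 5: The release.** Active workers and dither agents now use one fixed nonzero register value. All other agents use register 0 and display 0. An active worker recovers its secret from its current display and the known sign $Q_{s\alpha}$, so the release is Markov. The pool's histogram at step $s$ is determined by $(\Pi,Z_s)$.

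Different squads and epochs are independent, and Blue ignores Red. Proposition 3 therefore applies to Red's predictions for each squad. Now (3), with $M\asymp N/d$ and $K\asymp\log(N/d)$, gives the bound on $J$. Subtracting the bound of Proposition 1 and enlarging $C$ gives the bound on the gap. ∎

## C Proof of Theorem 2

*Sketch of Proof.* Random weighings recover almost every digit despite the noise. The few groups affected by errors can be revealed to Red at little cost.

*Proof.* Use $p=\lfloor d/2\rfloor$ pools of two states, so that $N/d\le M\le3N/d$. Put $\gamma=\eta+d/N$. Then $\gamma M\ge1$ and $\Lambda\asymp\log(1/\gamma)$. Let $K$ be the largest power of two not exceeding $\Lambda$. Agents remember their bits and ignore their realized states.

If a squad's count is $S$, the number $O$ of Blue agents arriving in its display-1 state has mean $(1-\eta)S+\eta N/d$. Its variance is at most $\eta S+\eta N/d\le3\gamma M$. Thus

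$$\tilde S=\frac{O-\eta N/d}{1-\eta}$$

estimates $S$ with mean squared error at most $4\gamma M$, for small $\gamma$.

**Step 1: A weighing matrix.** Let $m\le M$ and $\tau=\gamma^{1/4}\sqrt M\ge1$. We claim that some $A\in\{0,1\}^{q\times m}$ with $q=O(M/\Lambda)$ satisfies

$$\|Aw\|_2^2\ge q\tau^2/2\tag{5}$$

for every $w\in\{-2,\dots,2\}^m$ with at least $\gamma^{1/4}M$ nonzero entries.

Choose $A$ uniformly. By Erdős's Littlewood–Offord theorem [15], a uniform subset sum of $k$ nonzero reals takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. Each entry of $Aw$ is therefore smaller than $\tau$ in absolute value with probability at most $3\gamma^{1/8}$. Failure of (5) requires this for at least half the entries, which has probability at most $(12\gamma^{1/8})^{q/2}$. A union bound over $5^M$ vectors proves the claim for small $\gamma$.

**Step 2: The setup.** Let $z$ be the vector of digits of one color. For each row of $A$, the endpoints of the selected edges display their bits, and everyone else displays 0. The counts are $Az$. All agents compute the same least-squares estimate $\hat z\in\{0,1,2\}^m$ from the vector $\tilde S$. Then

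$$\|A(\hat z-z)\|_2\le2\|\tilde S-Az\|_2,\qquad\text{so}\qquad\mathbb E\|A(\hat z-z)\|_2^2\le16q\gamma M.$$

By (5) and Markov's inequality, there are at least $\gamma^{1/4}M$ errors with probability at most $32\gamma^{1/2}$. The expected number of errors is thus at most $33\gamma^{1/4}M$.

Do this for each color in both publications, always acting on the decoded digits. The setup takes $2\Delta q=O(n)$ steps. Workers compute secrets along spanning trees chosen by a fixed rule, so the policy is defined even when the decoded record is inconsistent. Let $G_\alpha$ count the active workers whose computed bit is 1. The formula for $Z_s$ still holds.

Call a group *spoiled* if any of its digits is decoded incorrectly. The expected number of spoiled groups is $O(\gamma^{1/4}M)=O(\gamma^{1/4}Kn)$, which is at most $n/\ell$ for small $\gamma$.

**Step 3: Secrecy.** The law of each observed ED depends only on the histogram of the chosen states. During the setup, that histogram is a function of the true digits. Given the true digits of all squads and the observed EDs, the workers' bits are therefore uniform among the assignments consistent with those data. The consistency constraints factor over groups. In an unspoiled group they are the constraints of the exact protocol, so the flipping argument of Proposition 2 applies there.

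Fix a squad. Let $W$ contain these digits and EDs, together with all bits of the other squads, including their dither. Given $W$, the secrets in the squad's unspoiled groups are independent fair bits. Each spoiled group costs at most $\ell$ secrets, so

$$H(G\mid W)\ge\big(n(\ell-1)-n\big)\log2=n\log(K/4).$$

**Step 4: The release.** Red's observations before step $s$ can be generated from $W,Z_1,\dots,Z_{s-1}$ and independent randomness. Let $\hat O$ be its prediction of $O$. Jensen's inequality over the current transition noise gives

$$\mathbb E|O-\hat O|\ge(1-\eta)\,\mathbb E\Big|S-\frac{\hat O-\eta N/d}{1-\eta}\Big|.$$

Proposition 3 thus applies with the loss of a factor $1-\eta\ge1/2$. Equation (3) gives the bound on $J$, and Proposition 1 gives the bound on the gap after enlarging $C$. ∎

## D Proof of Theorem 3

*Sketch of Proof.* Red replies to the conditional mean of Blue's next ED. A large deviation from this mean reveals information about many individual agents. The total information about either half of Blue is limited by the resolution of the ED and by the noise of the other half.

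*Proof.* Write $N=N_1$. For any pair of policies,

$$J-V_0(\mu_0,\nu_0)=\sum_{t<T}\mathbb E\big[r_t(\mu_t,\nu_t)+V_{t+1}(\mu_{t+1},\nu_{t+1})-V_t(\mu_t,\nu_t)\big].\tag{6}$$

**Step 1: The guarantee of $\phi^*$.** This step follows [2]. Given the complete past of all agents, their next states are independent. The mean of $\mu_{t+1}$ is the maximizer in (2). The mean of $\nu_{t+1}$ lies in $\mathcal R_t^R$, as one sees by averaging the action distributions of the Red agents in each state. By (F1) and (6), every Red policy with recall satisfies

$$J(\phi^*,\psi)\ge V_0-\tfrac12LT\big(\sqrt{d/N}+\sqrt{|\mathcal Y|/N_2}\big).\tag{7}$$

**Step 2: Red's reply.** Fix a Blue policy with recall. We define Red's policy forward in time. Put $\bar\mu_{t+1}=\mathbb E[\mu_{t+1}\mid h_t]$, which depends only on the part of Red's policy already defined. Averaging Blue's state–action frequencies given $h_t$ shows that $\bar\mu_{t+1}\in\mathcal R^B_t(\mu_t,\nu_t)$.

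Let all Red agents use one local policy whose mean next ED minimizes $V_{t+1}(\bar\mu_{t+1},\cdot)$ over $\mathcal R^R_t$. With $\varepsilon_t=\mathbb E\,\mathrm d_{\rm TV}(\mu_{t+1},\bar\mu_{t+1})$, equations (2) and (6) give

$$J\le V_0+L\sum_{t<T}\varepsilon_t+\tfrac12LT\sqrt{|\mathcal Y|/N_2}.\tag{8}$$

Put $u_t=\varepsilon_t\sqrt{N/d}$. By (7), (8) and Cauchy–Schwarz, it suffices to prove $\sum_tu_t^2\le CT\Lambda$. This is trivial if $d=1$ or $N<d$, so assume $N\ge d\ge2$.

**Step 3: Deviations reveal information.** Implement each Blue transition as follows: with probability $\eta$, *resample* the state uniformly, and otherwise use the residual kernel. Let $\omega_i$ collect all policy and transition randomness of Blue agent $i$. These seeds are independent, and the agent's state $X_{i,t+1}$ is a function of $(\omega_i,h_t)$.

Under Red's reply, $\nu_{t+1}$ is independent of the Blue seeds given $h_t$. For each $S\subseteq[N]$, the chain rule therefore gives

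$$I(\omega_S;h_T)=\sum_tI(\omega_S;\mu_{t+1}\mid h_t).$$

Independence of the seeds gives $\sum_{i\in S}I(\omega_i;h_T)\le I(\omega_S;h_T)$. Split Blue into sets $S_1,S_2$, each of size at least $N/3$. By data processing,

$$\sum_t\sum_iI(X_{i,t+1};\mu_{t+1}\mid h_t)\le\sum_t\sum_{k=1}^2I(\omega_{S_k};\mu_{t+1}\mid h_t).\tag{9}$$

Averaged over $i$, the laws of $X_{i,t+1}$ given $(h_t,\mu_{t+1})$ equal $\mu_{t+1}$, and their laws given $h_t$ equal $\bar\mu_{t+1}$. Joint convexity of relative entropy and Pinsker's inequality yield

$$\sum_iI(X_{i,t+1};\mu_{t+1}\mid h_t)\ge N\,\mathbb E\,\mathrm{KL}(\mu_{t+1}\|\bar\mu_{t+1})\ge2N\varepsilon_t^2=2du_t^2.\tag{10}$$

**Step 4: Each step carries limited information.** The ED is determined by $d-1$ integer counts. Their expected absolute deviations from the corresponding coordinates of $N\bar\mu_{t+1}$ sum to at most $2N\varepsilon_t$. Lemma 1 and concavity give

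$$H(\mu_{t+1}\mid h_t)\le(d-1)\big[1+\log(1+8N\varepsilon_t/d)\big]\le(d-1)\big[1+8u_t+\tfrac12\log(N/d)\big].\tag{11}$$

Next, consider the histogram of $R$ uniform draws from $[d]$. For $R>d$, it has the law of $d$ independent Poisson$(R/d)$ variables conditioned to sum to $R$. Each Poisson atom is at most $\sqrt{d/R}$, and the conditioning event has probability at least $1/(\mathrm e\sqrt R)$ by Stirling's bound. Every atom of the histogram is therefore at most $\mathrm e\sqrt d\,(d/R)^{(d-1)/2}$. Its entropy is thus at least

$$\tfrac{d-1}2\log(1+R/d)-Cd,$$

and this bound is trivial for $R\le d$.

The number $R$ of agents outside $S_k$ that resample at time $t$ is binomial with mean $\lambda\ge\eta N/3$. By (F3), $\mathbb E\frac{d+\lambda}{d+R}\le2$. Jensen's inequality then gives $\mathbb E\log(1+R/d)\ge\log(1+\lambda/d)-\log2$.

Condition on $h_t$ and on all seed coordinates except the time-$t$ uniform draws of the agents outside $S_k$. Under this conditioning, $N\mu_{t+1}$ is a translate of the histogram above. Hence

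$$H(\mu_{t+1}\mid\omega_{S_k},h_t)\ge\tfrac{d-1}2\log(1+\eta N/d)-Cd.\tag{12}$$

Since $\frac{N/d}{1+\eta N/d}=\frac1{\eta+d/N}$ and $\Lambda\ge1$, subtracting (12) from (11) gives

$$I(\omega_{S_k};\mu_{t+1}\mid h_t)\le d(8u_t+C\Lambda).$$

Together with (9) and (10), this yields $\sum_tu_t^2\le\sum_t(8u_t+C\Lambda)$. Finally, $8u_t\le u_t^2/2+32$, so $\sum_tu_t^2\le CT\Lambda$. ∎
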